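# Stabilization Without Learning in Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning policies for linear stochastic differential equations usually presuppose a model so accurate that a feedback designed for it stabilizes the true system. We ask how much must be known if the feedback matrix may vary with time, but is fixed before any data are seen. The answer is one sign. Every compact set of stabilizable systems whose input matrices lie in an open half-space is stabilized by a *single* periodic, memoryless, linear state feedback. The half-space condition is necessary when the drift matrices have nonnegative trace, and a controller with one scalar state can dispense with it. Consequently, the stability margin around an open-loop unstable model *equals* its distance to the nearest unstabilizable system, although the margin of every constant feedback can be exponentially smaller. The proof builds a short sequence of gains that nearly annihilates the unknown controllable subspace while barely expanding any vector.

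**Index Terms:** Stability Margin; Stabilization Oracle; Periodic Feedback; Simultaneous Stabilization; Ito Process.

## I. Introduction

A policy that learns to control an unknown linear system must keep the state bounded while it learns. In continuous time, Shirani Faradonbeh and Shirani Faradonbeh [1] ensure this with a *stabilization oracle*: a set of models so close to the truth that their optimal feedbacks stabilize it. Their Theorem 2 gives a sufficient accuracy in terms of the Jordan form of the closed loop, and they present that accuracy as the information that stabilization requires.

Later work obtains such models from data [2], [3]. This can be expensive. In discrete time, learning a constant stabilizing feedback may need exponentially many samples [4], and systems that are exponentially close may have no common stabilizer [5]. Nonlinear adaptive controllers need no accurate model, since they change their gains in response to the observed state [6].

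The regret analysis in [1, Theorem 3] covers all policies $U_t=L_tX_t$ with a bounded, piecewise-continuous matrix $L_t$, whereas the stability analysis treats only constant matrices. This suggests a question. *How much must be known about the system to stabilize it with a function $L_t$ that is written down in advance?* Such a policy estimates nothing and stores no observations.

The closest results use controllers with memory. Periodic dynamic compensators [7] and generalized sample-and-hold devices [8] stabilize finite collections of plants. Miller [9] treats compact sets of controllable and observable single-input single-output plants. His periodic controller stores samples, needs only output measurements, and is nearly optimal. Memoryless time-varying gains are the subject of Brockett's problem [10], which concerns output feedback for one known plant. Trace conditions are familiar from stabilization by vibration or noise [11], [12], where the designer perturbs the drift matrix directly rather than through an unknown input matrix. To our knowledge, the question above has not been answered.

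We show that one periodic feedback stabilizes any compact set of stabilizable systems on which some linear function of the input matrix has a fixed sign (Theorem 2). The dimensions are arbitrary, and the controllable subspace may change its dimension across the set. We then show that the sign condition cannot be removed (Theorem 3) and determine the resulting stability margin (Theorem 4). Two further consequences are that one controller state suffices for every compact set of stabilizable systems, and that the oracle of [1] can be learned along a stable trajectory.

There are two difficulties. The feedback must act in directions $AB,A^2B,\dots$ that it does not know. Moreover, an action that helps one system must not harm the others, including those that are almost uncontrollable. Theorem 1 resolves both by an induction that uses each cleared direction of the state as a sample-and-hold register for the next. Several ingredients are borrowed:

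- enlarging a control system by limits of its trajectories [13];
- generating polynomials in unknown parameters through Lie brackets [14];
- producing a damping term $-BB^\top$ by oscillation, which [15] does with nonlinear feedback;
- alternating projections [16].

Section II sets up the problem. Section III presents the stabilization results, Section IV the margin, and Section V the consequence for learning. Examples follow in Section VI, and proofs are collected in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\overline\lambda(D)$ is the largest real part of an eigenvalue of $D$. We write $D^\dagger$ for the Moore–Penrose inverse, $e_i$ for standard basis vectors, and $[F,G]=FG-GF$. The set of symmetric matrices with eigenvalues in $[0,1]$ is denoted by $\mathcal P$.

## II. Problem Statement

The state $X_t\in\mathbb R^n$ and the action $U_t\in\mathbb R^m$ satisfy
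$$
\mathrm dX_t=(A_\star X_t+B_\star U_t)\,\mathrm dt+C\,\mathrm dW_t, \tag{1}
$$
where $W$ is a standard Brownian motion and $X_0$ is deterministic. The designer knows only that $(A_\star,B_\star)$ belongs to a nonempty compact set $\mathcal S$ of real matrix pairs. This set may be arbitrarily large.

We consider policies $U_t=L_tX_t$ in which $L_t$ is a deterministic function of time. For a pair $(A,B)$, let $\Phi(t,s)$ be the transition matrix of $\dot x=(A+BL_t)x$.

A *schedule* applies finitely many matrices $L^{(1)},\dots,L^{(k)}$ for positive times $h_1,\dots,h_k$. Its *length* is $H=\sum_i h_i$, and its transition matrix is
$$
\Phi=e^{h_k(A+BL^{(k)})}\cdots e^{h_1(A+BL^{(1)})}.
$$
Repeating a schedule gives a bounded, periodic, piecewise-constant feedback.

**Definition 1 (Stabilization of a set).** A feedback *stabilizes $\mathcal S$ with rate* $\delta\ge0$ if there are $\beta<\infty$ and $\rho>\delta$ such that
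$$
\|\Phi(t,s)\|\le\beta e^{-\rho(t-s)}\qquad\text{for all }(A,B)\in\mathcal S\text{ and }0\le s\le t.
$$
When $\delta=0$, we say that it *stabilizes* $\mathcal S$.

Under such a feedback, the Ito isometry gives
$$
\mathbb E\|X_t\|^2\le\beta^2e^{-2\rho t}\|X_0\|^2+\frac{\beta^2}{2\rho}\operatorname{tr}(CC^\top). \tag{2}
$$
Thus a stabilizing schedule keeps every quadratic average cost bounded, uniformly over $\mathcal S$.

**Assumption 1 (Stabilizability).** For each $(A,B)\in\mathcal S$ there is a matrix $L$, which may depend on $(A,B)$, with $\overline\lambda(A+BL)<0$.

This assumption is necessary. An unstabilizable pair has a vector $y\ne0$ with $y^*B=0$, $y^*A=\lambda y^*$, and $\Re\lambda\ge0$. No action affects the coordinate $y^*X_t$.

**Assumption 2 (One sign).** There is $L_0\in\mathbb R^{m\times n}$ such that $\operatorname{tr}(BL_0)<0$ for all $(A,B)\in\mathcal S$.

Assumption 2 places no restriction on $A$, and $L_0$ need not stabilize any member of $\mathcal S$. It holds, for example, whenever the sign of one nonzero entry of $B_\star$ is known.

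## III. Stabilization by a Single Periodic Feedback

The first result does not require stabilizability.

**Theorem 1 (Erasing the controllable subspace).** *Under Assumption 2, for every $\epsilon>0$ there is a schedule of length at most $\epsilon$ such that, for all $(A,B)\in\mathcal S$,*
$$
\|\Phi\|\le1+\epsilon,\qquad \|\Phi A^jB\|\le\epsilon\quad(0\le j<n).
$$

The second inequality says that the schedule clears the controllable directions of whichever system it meets. The first says that it does almost no harm by the time it ends, even near systems where controllability is lost. This allows it to be combined with other schedules, which leads to the main result.

**Theorem 2 (Stabilization without learning).** *Under Assumptions 1 and 2, some schedule stabilizes $\mathcal S$. If $(A+\delta I,B)$ is stabilizable for all $(A,B)\in\mathcal S$, then some schedule stabilizes $\mathcal S$ with rate $\delta$.*

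Hence, once the sign is known, uncertainty does not reduce the attainable decay rate. The only limit comes from the uncontrollable modes, as it does for a known system. The next theorem shows that the sign is a real requirement.

**Theorem 3 (Necessity of the sign).** *Suppose that Assumption 2 fails, and let $\kappa=\min_{\mathcal S}\operatorname{tr}(A)/n$. There are finitely many systems in $\mathcal S$ such that, for every locally integrable feedback and every $t\ge0$, at least one of them has $\|\Phi(t,0)\|\ge e^{\kappa t}$.*

Together, Theorems 2 and 3 give two exact criteria.

- If all members of $\mathcal S$ are stabilizable and have $\operatorname{tr}(A)\ge0$, then some feedback $L_t$ stabilizes $\mathcal S$ **if and only if** Assumption 2 holds.
- If all members are controllable, then every rate is attainable **if and only if** Assumption 2 holds.

The smallest possible amount of memory removes the obstruction.

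**Corollary 1 (One controller state).** *Under Assumption 1 alone, $\mathcal S$ is stabilized by a controller*
$$
U_t=L_tX_t+\ell_t\,\xi_t,\qquad \dot\xi_t=k_t^\top X_t+\gamma_t\,\xi_t,
$$
*where $\xi_t$ is scalar and the coefficients are periodic and piecewise constant.*

Compactness can also be dropped, provided that one gives up uniformity and the bound (2).

**Corollary 2 (A universal feedback).** *For each $L_0\ne0$, there is one piecewise-constant function $L_t$ such that $\Phi(t,0)\to0$ for every stabilizable pair with $\operatorname{tr}(BL_0)<0$.*

## IV. The Exact Stability Margin

We now measure model errors as in [1]. For a stabilizable model $(\widehat A,\widehat B)$, put
$$
\mathcal B_r=\{(A,B):\|A-\widehat A\|+\|B-\widehat B\|\le r\}.
$$
Let $\tau$ be the distance, in this metric, from the model to the set of real unstabilizable pairs. Let $r_{\rm per}$ be the supremum of the radii $r$ for which some schedule stabilizes $\mathcal B_r$.

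**Theorem 4 (Stability margin).** *If $\overline\lambda(\widehat A)\ge0$, then $r_{\rm per}=\tau$. In all cases, $\tau/2\le r_{\rm per}\le\tau$.*

No policy can stabilize a ball of radius greater than $\tau$. Thus, for open-loop unstable models, learning, nonlinearity, and memory add nothing to the margin. The answer involves neither Jordan blocks nor the Riccati solution, both of which enter [1, Theorem 2].

The shape of the uncertainty set matters little. By separation, Assumption 2 holds for every compact convex set that contains no pair with $B=0$. In particular, a confidence ellipsoid that excludes $B=0$ has a common stabilizing schedule as soon as each of its members is stabilizable.

## V. Learning Without a Stabilization Oracle

The same schedule can supply the excitation needed for estimation. With $Y_t=[X_t^\top,U_t^\top]^\top$, define the least-squares estimate
$$
[\widehat A_T,\widehat B_T]=\Big(\int_0^TY_t\,\mathrm dX_t^\top\Big)^{\!\top}\Big(\int_0^TY_tY_t^\top\,\mathrm dt\Big)^{\!\dagger}.
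$$

**Proposition 1 (Estimation under a schedule).** *Suppose that Assumptions 1 and 2 hold and that $CC^\top$ is nonsingular. The stabilizing schedule can be chosen so that, for every true system in $\mathcal S$, almost surely,*
$$
\|\widehat A_T-A_\star\|+\|\widehat B_T-B_\star\|=\mathcal O\Big(\sqrt{T^{-1}\log\log T}\Big).
$$

The estimates therefore eventually reach the accuracy that the oracle of [1] requires. They come from one trajectory, without resets or randomization, and (2) holds from the start.

## VI. Illustrations

**The mechanism in two dimensions.** Consider $\dot x_1=x_1+\theta x_2$ and $\dot x_2=u$, where $1/2\le|\theta|\le1$. A constant feedback $(l_1,l_2)$ needs $1+l_2<0$ and $l_2-\theta l_1>0$. These inequalities cannot hold for both $\theta=1$ and $\theta=-1$.

A schedule can approximate three moves:

1. Clear $x_2$ by a strong negative gain.
2. Load $x_2=Nqx_1$ by a short pulse.
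3. Apply zero gain for time $1/N$.

As $N\to\infty$, these moves multiply $x_1$ by $1+q\theta$. Performing them with $q=1$ and $q=-1$, and then clearing $x_2$, gives the limiting map
$$
(x_1,x_2)\mapsto\big((1-\theta^2)x_1,\,0\big).
$$
Its norm is at most $3/4$ for either sign of $\theta$.

**An exponential gap.** This example adapts an idea of [5]. Let $\widehat A=2I+\sum_{k<n}e_ke_{k+1}^\top$ and $\widehat B=e_n$. Suppose that a constant feedback $L=(l_1,\dots,l_n)$ makes $D=\widehat A+\widehat BL$ stable. Its characteristic polynomial
$$
p(s)=(s-2)^n-\sum_{k=1}^n l_k(s-2)^{k-1}
$$
has positive coefficients in $s$. Hence $-l_1=p(2)>-2^{n-1}\operatorname{tr}(D)$. Replacing $\widehat B$ by $\widehat B-2^{1-n}e_1$ changes the closed-loop trace to $\operatorname{tr}(D)-2^{1-n}l_1>0$. So every constant feedback has margin at most $2^{1-n}$.

In contrast, $r_{\rm per}\ge1/n$. To see this, take $s\in\mathbb C$ and $y\in\mathbb C^n$, and set $y_0=y_{n+1}=0$. The row vector $z=y^\top[sI-\widehat A,-\widehat B]$ has entries $z_k=(s-2)y_k-y_{k-1}$. Solving forward if $|s-2|\ge1$, and backward otherwise, gives $|y_k|\le\sqrt n\,\|z\|$. Thus $\|y\|\le n\|z\|$. The Hautus test gives $\tau\ge1/n$, and Theorem 4 applies.

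**The role of continuous time.** Theorem 2 is false in discrete time. Take a controllable pair $(A,B)$ and the systems $x_{k+1}=(A+cI+BL_k)x_k$ with $|c|\le2$. The determinant of the $N$-step transition matrix is a monic polynomial of degree $nN$ in $c$. By Chebyshev's extremal theorem, its maximum modulus on $[-2,2]$ is at least $2$. No sequence of gains gives uniform decay, even though $B$ is known.

## VII. Concluding Remarks

In continuous time, accurate models are needed for stabilization only if the feedback is held constant. With a periodic feedback, one sign suffices on any compact set of stabilizable systems, and the margin around an unstable model is as large as it can be.

Two questions remain open. First, the construction uses nested high-gain limits. We give no useful bounds on the gains, the number of switches, or the constant $\beta$, and we do not claim that the schedules have low cost. Second, we have not characterized the sets that can be stabilized when Assumption 2 fails and some drift matrices have negative trace. For controllable systems, it is natural to ask whether the existence of one $L$ with $\operatorname{tr}(A+BL)<0$ throughout $\mathcal S$ is enough.

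## Appendix A. Proof of Theorem 1 (Erasing the controllable subspace)

We use the definitions and lemmas of Appendix F. Let $\Gamma_T$ be the classes of schedule limits defined there.

*Step 1: one input column.* Let $b$ be a column of $B$, and let $\Pi$ be the orthogonal projection onto $b^\perp$. We check the hypotheses of Lemma 1 with $\mathcal X=\mathcal S$ and $a=b$. Zero gain gives (i).

For (ii), fix $\eta>0$ and put
$$
\Lambda=bb^\top+\max(\eta-\|b\|,0)\,BB^\top,\qquad F=\frac{\operatorname{tr}(BL_0)}{\operatorname{tr}\Lambda}\,\Lambda .
$$
Assumption 2 gives $B\ne0$, so $\operatorname{tr}\Lambda>0$. The function $F$ has the form $BP(B)$ with $P$ continuous, and $\operatorname{tr}F=\operatorname{tr}(BL_0)$. By Lemma 3, $J=e^{\lambda F}\in\Gamma_0$ for $\lambda>0$. Since $F$ is symmetric and negative semidefinite, $J$ takes values in $\mathcal P$. Where $\|b\|\ge\eta$, we have $\|J-\Pi\|=e^{\lambda\operatorname{tr}(BL_0)}$. By compactness, this is at most $\eta$ for large $\lambda$.

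For (iii), fix $q\in\mathbb R^n$. For $\sigma>0$, the traceless function
$$
\frac{b\,q^\top(\|b\|^2I-bb^\top)}{\|b\|^2+\sigma}
$$
belongs to $\mathfrak g$ by Lemma 3. It lies within $\sqrt\sigma\,\|q\|/2$ of $bq^\top\Pi$, so $bq^\top\Pi\in\mathfrak g$. The square of $bq^\top\Pi$ is zero. Hence $E_q=I+bq^\top\Pi$ belongs to $\Gamma_0$, and it satisfies (iii).

By Lemmas 1 and 2, for every $\epsilon_1>0$ and every column $b_i$, the class $\Gamma_{\epsilon_1}$ contains an $(\epsilon_1,n)$-eraser $G_i$ for $(A,b_i)$.

*Step 2: all columns.* Let $M\ge1$ bound $\|A\|$ and $\|B\|$ on $\mathcal S$. For a positive integer $N$, set
$$
G=(G_1\cdots G_mG_m\cdots G_1)^N\in\Gamma_{2mN\epsilon_1}.
$$
At a fixed system, choose $S_i\in\mathcal P$ with $\|G_i-S_i\|\le\epsilon_1$. Then $S=S_1\cdots S_mS_m\cdots S_1$ belongs to $\mathcal P$, and
$$
\|G-S^N\|\le(1+\epsilon_1)^{2mN}-1. \tag{3}
$$
For a unit vector $x$, put $y_0=S^Nx$ and $y_i=S_iy_{i-1}$. Since $(I-S_i)^2\preceq I-S_i^2$,
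$$
\|y_i-y_{i-1}\|^2\le\|y_{i-1}\|^2-\|y_i\|^2\le\|y_0\|^2-\|y_m\|^2=x^\top S^{2N}(I-S)x\le\frac1{2N}.
$$
Let $v=A^jb_i$ with $j<n$. Then $\|v\|\le M^n$ and $\|S_iv\|\le\epsilon_1(1+M^n)$. Also,
$$
|v^\top y_0|\le|v^\top S_iy_{i-1}|+\|v\|\,\|y_0-y_i\|.
$$
Taking the supremum over $x$ gives
$$
\|S^Nv\|\le\epsilon_1(1+M^n)+\frac{mM^n}{\sqrt{2N}}. \tag{4}
$$
Choose $N$ large, and then $\epsilon_1$ small. By (3) and (4), we can ensure that $G\in\Gamma_{\epsilon/2}$, $\|G\|\le1+\epsilon/2$, and $\|GA^jB\|\le\epsilon/2$ throughout $\mathcal S$. A schedule of length at most $\epsilon$ that approximates $G$ closely enough proves the theorem. ∎

## Appendix B. Proof of Theorem 2 (Stabilization without learning)

Replacing $A$ by $A+\delta I$ multiplies $\Phi(t,s)$ by $e^{\delta(t-s)}$, so we may take $\delta=0$. It suffices to find a schedule with $\|\Phi\|<1/2$ on $\mathcal S$. Indeed, transitions within one period are uniformly bounded by compactness, so Definition 1 then holds with $\rho=(\log2)/H$.

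Let $\mathcal C=[B,AB,\dots,A^{n-1}B]$ and $P=I-\mathcal C\mathcal C^\dagger$. The range of $\mathcal C$ is invariant under $A$ and contains the range of $B$. Hence $PB=0$ and $PA=PAP$. For every feedback, it follows that
$$
P\,\Phi(t,0)=e^{tD}P,\qquad D=PAP-(I-P). \tag{5}
$$
Applying (5) with a stabilizing constant feedback shows that $e^{tD}P\to0$. Since $e^{tD}(I-P)=e^{-t}(I-P)$, we get $\overline\lambda(D)<0$.

For $-1\le k\le n$, let $\mathcal S_k$ be the compact subset of $\mathcal S$ on which $\operatorname{rank}\mathcal C\le k$. We construct, by induction on $k$, a schedule with $\|\Phi\|<1/2$ on $\mathcal S_k$. Any schedule works for the empty set $\mathcal S_{-1}$.

Suppose that a schedule with transition matrix $\Phi$ works on $\mathcal S_{k-1}$. The set
$$
\mathcal D=\{(A,B)\in\mathcal S_k:\|\Phi\|\ge1/2\}
$$
is compact, and $\mathcal C$ has rank exactly $k$ on it. Therefore $\mathcal C^\dagger$, $P$, and $D$ are continuous on $\mathcal D$. Exponentials of a compact family of stable matrices decay uniformly. By (5), there is an integer $\ell\ge3$ such that $\|P\Phi^\ell\|\le1/8$ on $\mathcal D$.

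Repeat the schedule $\ell$ times. Then append the schedule of Theorem 1 with tolerance $\epsilon\le1$, and call its transition matrix $\Psi$. On $\mathcal S_k\setminus\mathcal D$,
$$
\|\Psi\Phi^\ell\|\le2\cdot2^{-\ell}\le1/4 .
$$
On $\mathcal D$, the identity $I=P+\mathcal C\mathcal C^\dagger$ gives
$$
\|\Psi\Phi^\ell\|\le2\|P\Phi^\ell\|+\|\Psi\mathcal C\|\,\|\mathcal C^\dagger\Phi^\ell\|\le\frac14+\sqrt n\,\epsilon\,\sup_{\mathcal D}\|\mathcal C^\dagger\Phi^\ell\|.
$$
This is less than $1/2$ for small $\epsilon$. The induction is complete, and $\mathcal S_n=\mathcal S$. ∎

*Proof of Corollary 1.* The augmented pairs $(\operatorname{diag}(A,0),\operatorname{diag}(B,1))$ form a compact set of stabilizable systems. They satisfy Assumption 2 with $L_0=\operatorname{diag}(0_{m\times n},-1)$. Apply Theorem 2, and call the added state $\xi_t$. ∎

*Proof of Corollary 2.* The pairs in question form an open set. Write it as the union of increasing compact sets $\mathcal S^{(k)}$. On $\mathcal S^{(k)}$, choose a schedule with $\|\Phi\|<1/2$, and let $\beta_k$ bound all transition matrices of its periodic extension on that set.

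At stage $k$, repeat this schedule $N_k$ times, where $N_k$ is so large that the stage lasts at least one time unit and $2^{-N_k}\beta_{k+1}\le1/k$. Fix a pair in $\mathcal S^{(k_0)}$. From stage $k_0$ onward, the values of $\|\Phi(t,0)\|$ at the starts of stages do not increase, so they are bounded by some $c$. For $k\ge k_0$, we then have $\|\Phi(t,0)\|\le c/k$ throughout stage $k+1$. ∎

## Appendix C. Proof of Theorem 3 (Necessity of the sign)

The convex hull of the input matrices is compact. If it did not contain zero, strict separation would give Assumption 2. Hence there are finitely many $(A_i,B_i)\in\mathcal S$ and weights $c_i>0$ with $\sum_ic_i=1$ and $\sum_ic_iB_i=0$. Liouville's formula gives
$$
\sum_ic_i\log\det\Phi_i(t,0)=\sum_ic_i\int_0^t\operatorname{tr}(A_i+B_iL_s)\,\mathrm ds=t\sum_ic_i\operatorname{tr}(A_i)\ge n\kappa t.
$$
The claim follows from $\|\Phi_i(t,0)\|^n\ge\det\Phi_i(t,0)$. ∎

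## Appendix D. Proof of Theorem 4 (Stability margin)

For $r>\tau$, the ball $\mathcal B_r$ contains an unstabilizable pair. Thus $r_{\rm per}\le\tau$.

Suppose that $r<\min(\tau,\|\widehat B\|)$. Choose unit vectors $u,v$ with $u^\top\widehat Bv=\|\widehat B\|$, and put $L_0=-vu^\top$. Every pair in $\mathcal B_r$ is stabilizable and satisfies
$$
\operatorname{tr}(BL_0)=-u^\top Bv\le r-\|\widehat B\|<0.
$$
By Theorem 2, $r_{\rm per}\ge\min(\tau,\|\widehat B\|)$. If $\overline\lambda(\widehat A)\ge0$, then $(\widehat A,0)$ is unstabilizable, so $\tau\le\|\widehat B\|$. This proves the equality.

For the general bound, take $r<\tau/2$. The case $r<\|\widehat B\|$ is covered above. Otherwise, for each $(A,B)\in\mathcal B_r$, the pair $(A,0)$ lies within $2r<\tau$ of the model. All these matrices $A$ are then stable, and they form a compact set. Hence zero gain stabilizes $\mathcal B_r$. ∎

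## Appendix E. Proof of Proposition 1 (Estimation under a schedule)

Start with the schedule from Appendix B. Append pieces with the $m\times n$ gains $0,e_1e_1^\top,\dots,e_me_1^\top$, short enough that $\|\Phi\|\le3/4$ on $\mathcal S$. Let $H$ be the new length.

Extend $W$ to negative times and $L_t$ periodically, and put $\overline X_t=\int_{-\infty}^t\Phi(t,s)C\,\mathrm dW_s$. The covariance $\Sigma_t$ of $\overline X_t$ is positive definite. The restrictions of $\overline X$ to successive periods form a stationary ergodic sequence, since they are a shift-equivariant function of independent, identically distributed Brownian segments. Moreover, $X_t-\overline X_t$ decays exponentially. Thus, almost surely,
$$
\frac1T\int_0^TY_tY_t^\top\,\mathrm dt\longrightarrow\frac1H\int_0^H\begin{bmatrix}I\\L_t\end{bmatrix}\Sigma_t\begin{bmatrix}I\\L_t\end{bmatrix}^{\!\top}\mathrm dt .
$$
A null vector $(v,u)$ of the limit satisfies $v+L_t^\top u=0$ on every piece. The appended pieces force $v=0$ and $u=0$, so the limit is positive definite.

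By (1), for large $T$ the estimation error equals
$$
C\Big(\int_0^TY_t\,\mathrm dW_t^\top\Big)^{\!\top}\Big(\int_0^TY_tY_t^\top\,\mathrm dt\Big)^{-1}.
$$
Each entry of the stochastic integral is a continuous martingale with quadratic variation $\mathcal O(T)$. A time change and the law of the iterated logarithm bound it by $\mathcal O(\sqrt{T\log\log T})$. ∎

## Appendix F. Auxiliary Lemmas

Lemma 1 clears one direction and uses it as a register. Lemma 2 iterates this step for an idealized system. Lemma 3 supplies the operations needed to start the iteration with actual schedules.

A *word* is a nonempty finite sequence of letters of two kinds: *flows* $\mathsf F_t$ with $t\ge0$, and *kicks* $\mathsf K_q$ with $q\in\mathbb R^n$. Its *duration* is the sum of its flow times. Its value $w(A,a)$ at a matrix $A$ and a vector $a$ is the product obtained by substituting
$$
\mathsf F_t\mapsto e^{tA},\qquad \mathsf K_q\mapsto I+aq^\top .
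$$

Let $A$ and $a$ be functions on a set $\mathcal X$. A matrix function $G$ on $\mathcal X$ is an *$(\epsilon,j)$-eraser* for $(A,a)$ if, at every point,
$$
\operatorname{dist}(G,\mathcal P)\le\epsilon,\qquad\|GA^ia\|\le\epsilon\quad(0\le i<j).
$$
We write $(\mathrm W_j)$ for the following statement.

> For all $M,\epsilon>0$, there is a word of duration at most $\epsilon$ whose value is an $(\epsilon,j)$-eraser on $\{(A,a):\|A\|\le M,\ \|a\|\le M\}$.

### F.1 Clearing one more direction

**Lemma 1.** *Assume $(\mathrm W_j)$. Let $A$ and $a$ be bounded functions on $\mathcal X$, and let $\Pi$ be the orthogonal projection onto $a^\perp$, so that $\Pi=I$ where $a=0$. Let $(\Gamma_T)_{T\ge0}$ be increasing classes of matrix functions on $\mathcal X$ with $\Gamma_S\Gamma_T\subset\Gamma_{S+T}$. Suppose that:*

*(i) $e^{tA}\in\Gamma_t$ for all $t\ge0$;*

*(ii) for every $\eta>0$, some $J\in\Gamma_0$ takes values in $\mathcal P$ and satisfies $\|J-\Pi\|\le\eta$ wherever $\|a\|\ge\eta$;*

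*(iii) for every $q\in\mathbb R^n$, some $E_q\in\Gamma_0$ satisfies $E_q\Pi=(I+aq^\top)\Pi$ and $\|E_q-I\|\le\|a\|\,\|q\|$.*

*Then, for every $\epsilon>0$, the class $\Gamma_\epsilon$ contains an $(\epsilon,j+1)$-eraser for $(A,a)$.*

*Proof.* Let $M\ge1$ bound $\|A\|$ and $\|a\|$. Define the reduced pair
$$
A'=\Pi A\Pi,\qquad a'=\Pi Aa .
$$
Both have norm at most $M^2$. We choose, in this order, a tolerance $\epsilon_1$, a word $w$, an integer $N$, and a number $\eta$. The word is the one given by $(\mathrm W_j)$ for $M^2$ and $\epsilon_1$.

With $J$ as in (ii), replace each letter of $w$ by a block:
$$
\mathsf F_t\ \mapsto\ (Je^{tA/N})^NJ,\qquad \mathsf K_q\ \mapsto\ Je^{A/N}E_{Nq}J. \tag{6}
$$
Let $G$ be the product of these blocks. Let $\widetilde G$ be the same product with $\Pi$ in place of $J$.

*The limit of $\widetilde G$.* We have $\Pi e^{tA/N}\Pi=e^{tA'/N}\Pi+\mathcal O(N^{-2})$, and both matrices have norm at most $e^{tM/N}$. Telescoping gives
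$$
(\Pi e^{tA/N})^N\Pi=e^{tA'}\Pi+\mathcal O(N^{-1}).
$$
By (iii) and $\Pi a=0$,
$$
\Pi e^{A/N}E_{Nq}\Pi=\Pi e^{A/N}\Pi+N\Pi(e^{A/N}-I)a\,q^\top\Pi=(I+a'q^\top)\Pi+\mathcal O(N^{-1}).
$$
Both estimates are uniform on $\mathcal X$. Each letter evaluated at $(A',a')$ preserves the range of $\Pi$. Therefore $\widetilde G$ converges uniformly to
$$
w(A',a')\Pi=\Pi\,w(A',a')\,\Pi .
$$
Fix $N$ so that the error is at most $\epsilon_1$ and the number of kicks in $w$ is at most $N\epsilon_1$. Then $G\in\Gamma_{2\epsilon_1}$.

*Points where $\|a\|\ge\eta$.* The number of factors in $G$ and the bounds on their norms do not depend on $\eta$. Hence $\|G-\widetilde G\|=\mathcal O(\eta)$ at these points. For small $\eta$,
$$
\|G-w(A',a')\Pi\|\le2\epsilon_1 .
$$
Since $\Pi\mathcal P\Pi\subset\mathcal P$, this gives $\operatorname{dist}(G,\mathcal P)\le3\epsilon_1$.

Write $A^ia=v_i+c_ia$, where $v_i=\Pi A^ia$ and $|c_i|\le M^i$. Then $v_0=0$ and $v_{i+1}=A'v_i+c_ia'$, so
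$$
v_i=\sum_{l=0}^{i-1}c_{i-1-l}\,(A')^la' .
$$
For $i\le j$, only powers $l<j$ occur, and $w(A',a')$ maps each $(A')^la'$ to a vector of norm at most $\epsilon_1$. Consequently,
$$
\|GA^ia\|\le(jM^j+2M^{j+1})\,\epsilon_1\qquad(0\le i\le j).
$$

*Points where $\|a\|<\eta$.* Replacing every factor other than $J$ in (6) by $I$ turns $G$ into a power of $J$, which belongs to $\mathcal P$. We have $\|J\|\le1$, $1+\|e^{hA}-I\|\le e^{hM}$, and $1+\|E_{Nq}-I\|\le e^{N\eta\|q\|}$. Expanding the product therefore gives
$$
\operatorname{dist}(G,\mathcal P)\le\exp\Big(2M\epsilon_1+N\eta\sum\|q\|\Big)-1,
$$
where the sum runs over the kicks of $w$. Also, $\|GA^ia\|\le\|G\|M^j\eta$ for $i\le j$.

Take $\epsilon_1\le\epsilon/2$ small in terms of $\epsilon,M,j$, then fix $w$ and $N$, and finally take $\eta$ small. All the required bounds follow. ∎

### F.2 Universal words

**Lemma 2.** *The statement $(\mathrm W_j)$ holds for every $j\ge0$.*

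*Proof.* The word $\mathsf F_0$ proves $(\mathrm W_0)$. Assume $(\mathrm W_j)$ and fix $M$. On $\mathcal X=\{\|A\|\le M,\ \|a\|\le M\}$, let $\Gamma_T$ be the uniform closure of the values of words of duration at most $T$. Single letters give (i) and (iii) of Lemma 1.

For (ii), observe that
$$
\prod_{k=1}^n(I+s\,ae_k^\top)(I-s\,ae_k^\top)=\prod_{k=1}^n\big(I-s^2(e_k^\top a)\,ae_k^\top\big)=I-s^2aa^\top+\mathcal O(s^4),
$$
uniformly on $\mathcal X$. Put $s^2=\lambda/N$, take the $N$th power, and let $N\to\infty$. This shows that $J=e^{-\lambda aa^\top}\in\Gamma_0$. It takes values in $\mathcal P$, and $\|J-\Pi\|\le e^{-\lambda\eta^2}$ wherever $\|a\|\ge\eta$. So (ii) holds for large $\lambda$.

Lemma 1 gives an $(\epsilon/2,j+1)$-eraser in $\Gamma_{\epsilon/2}$. A word that approximates it closely enough proves $(\mathrm W_{j+1})$. ∎

### F.3 Feedbacks that depend on the unknown input matrix

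Here and in Appendix A, $\Gamma_T$ denotes the set of uniform limits on $\mathcal S$ of transition matrices of schedules whose lengths have limit superior at most $T$. These classes are increasing and closed under uniform limits. Concatenation of schedules gives $\Gamma_S\Gamma_T\subset\Gamma_{S+T}$.

Let $\mathfrak g$ be the set of continuous matrix functions $F$ on $\mathcal S$ such that $e^{tF}\in\Gamma_0$ for all real $t$. It is closed under uniform limits and real multiples. The product formulas
$$
e^{F+G}=\lim_{N\to\infty}\big(e^{F/N}e^{G/N}\big)^N,\qquad e^{[F,G]}=\lim_{N\to\infty}\big(e^{F/N}e^{G/N}e^{-F/N}e^{-G/N}\big)^{N^2}
$$
hold uniformly on $\mathcal S$. Hence $\mathfrak g$ is also closed under sums and brackets. It contains $BK$ for every constant $K\in\mathbb R^{m\times n}$, because $e^{h(A+tBK/h)}\to e^{tBK}$ uniformly as $h\downarrow0$.

**Lemma 3.** *Suppose that $B\ne0$ on $\mathcal S$. Let $P(B)\in\mathbb R^{m\times n}$ be continuous in $B$, and suppose that $\operatorname{tr}(BP(B))=\operatorname{tr}(BK)$ on $\mathcal S$ for a constant matrix $K$. Then $BP(B)\in\mathfrak g$.*

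*Proof.* Subtracting $K$, we may assume that $BP(B)$ is traceless. Let $b_i$ be the $i$th column of $B$, and let $b_{i\mu}$ be its $\mu$th entry. Define
$$
D_{i\mu}=b_ie_\mu^\top\in\mathfrak g,\qquad Z(i\mu,j\nu)=b_{i\mu}D_{j\nu}-b_{j\nu}D_{i\mu}.
$$
From $D_{i\mu}D_{j\nu}=b_{j\mu}D_{i\nu}$, we obtain
$$
Z(i\mu,j\nu)=[D_{j\mu},D_{i\nu}]\in\mathfrak g. \tag{7}
$$

We claim that $fZ\in\mathfrak g$ for every such $Z$ and every monomial $f$ in the entries of $B$. Equation (7) proves this for $f=1$. For arbitrary indices, put
$$
T_1=b_{i\mu}Z(j\nu,k\xi),\qquad T_2=b_{j\xi}Z(k\mu,i\nu),\qquad T_3=b_{k\nu}Z(i\xi,j\mu).
$$
By (7) and the antisymmetry of $Z$,
$$
\begin{aligned}
T_1+T_2&=[D_{k\nu},Z(i\mu,j\xi)],\\
T_2+T_3&=[D_{i\mu},Z(j\xi,k\nu)],\\
T_3+T_1&=[D_{j\xi},Z(k\nu,i\mu)].
\end{aligned}
$$
Suppose that the claim holds for $f$. Since $f[D,Z]=[D,fZ]$, each of these three sums multiplied by $f$ lies in $\mathfrak g$. The first minus the second plus the third equals $2T_1$. Thus $f\,b_{i\mu}Z(j\nu,k\xi)\in\mathfrak g$, and the claim follows by induction on the degree. By the Weierstrass theorem, it extends to every continuous scalar function $f$ of $B$.

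Finally, let $\alpha$ and $\gamma$ range over the index pairs $(i,\mu)$, and write $BP(B)=\sum_\gamma p_\gamma D_\gamma$ with continuous coefficients $p_\gamma$. The trace condition reads $\sum_\gamma p_\gamma b_\gamma=0$. Therefore
$$
\sum_{\alpha,\gamma}b_\alpha p_\gamma\,Z(\alpha,\gamma)=\Big(\sum_\alpha b_\alpha^2\Big)BP(B).
$$
Since $\sum_\alpha b_\alpha^2>0$, this expresses $BP(B)$ as a sum of the functions $Z(\alpha,\gamma)$ with continuous coefficients. Hence $BP(B)\in\mathfrak g$. ∎
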